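\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,fullpage}
\usepackage[colorlinks=true,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\defn}{\coloneqq}
\newcommand{\Exs}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Qprob}{\mathbb{Q}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Info}{\operatorname{Info}}
\newcommand{\hfun}{\mathsf{h}}
\newcommand{\hcard}{\mathsf{h}^{\mathrm{card}}}
\newcommand{\Hinfo}{\mathsf{H}}
\newcommand{\Hcard}{\mathsf{H}^{\mathrm{card}}}
\newcommand{\Bdry}{\mathsf{E}_{\mathrm{bd}}}
\newcommand{\Masked}{\mathcal{M}}
\newcommand{\Xhat}{\widehat{X}}
\newcommand{\Zhat}{\widehat{Z}}
\newcommand{\muhat}{\widehat{\mu}}

\begin{document}

\begin{center}
{\Large\bfseries The discretization error of masking diffusion:\\[3pt]
A leave-one-out proof of the unmasking growth bound}

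\vspace*{0.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Wainwright bounded the Kullback--Leibler (KL) error of Bernoulli and
fixed-cardinality unmasking by increments of the \emph{unmasking growth
complexity} (\textsf{UGC}). His proof passes through two exact formulas
for the one-step error, one for each sampler. We prove the same theorem,
with the same constants and boundary terms, using neither formula. A
classical leave-one-out inequality bounds the error of any fixed batch
of coordinates. Conditioning on the event that a given coordinate lies
in the batch turns it into a difference of two unmasking gains. This
argument covers both samplers, and it also yields the monotonicity of
the gains.
\end{abstract}

\section{Introduction}

A masking diffusion sampler builds a discrete random vector
$Z = (Z_1, \ldots, Z_d)$ in rounds. In each round it selects a batch of
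hidden coordinates and fills them in independently, each from its
conditional law given the coordinates already visible. Larger batches
mean fewer rounds, but the dependence within a batch is lost.
Wainwright~\cite[Theorem~1]{Wai26} bounded this loss by an additive
functional of the reveal path, the unmasking growth complexity. The
geometric and data-certified schedules of that paper are built on this
bound.

\subsection{Overview}

The proof in~\cite{Wai26} first computes the error of a round exactly,
and then relaxes the result. For Bernoulli batches, it differentiates a
mutual information along the reveal path to obtain an integral formula.
For batches of fixed size, it imports a formula of Chen et
al.~\cite{CheEtAl25}. The relaxation requires certain information gains
to be monotone, which is shown separately by a coupling and a Bernstein
polynomial expansion. This raises two questions:
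\begin{quote}
\textbf{Q1:} Can the bound be reached without computing the error
exactly?

\textbf{Q2:} Can one argument handle both samplers with no loss in the
constants?
\end{quote}
We answer both affirmatively. Had a batch been filled in sequentially,
and hence without error, each coordinate would have seen \emph{some} of
the other members of its batch. We charge it for the information in
\emph{all} of them. This charge refers only to the visible sets at the
two ends of the round, so its mean can be read off from the definition
of the gains. The only facts we take from information theory are the
chain rule, non-negativity and data processing.

\subsection{Related work}

Li and Cai~\cite{LiCai25} gave information-theoretic bounds for
random-order unmasking. Lavenant and Zanella~\cite{LavZan25} and Chen et
al.~\cite{CheEtAl25} identified the fixed-cardinality error with the
error of a Riemann sum. Secchi and Zanella~\cite{SecZan26}, independently
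of~\cite{Wai26}, derived the Bernoulli integral formula from this
identity by averaging over multinomial batch sizes. The fixed-cardinality
identity already has a short proof. Our main savings are therefore in the
Bernoulli case, and in obtaining both cases and monotonicity from one
inequality.

That inequality, equation~\eqref{EqnLOO} below, is not new. It is a
conditional form of the relation $\mathsf{TC} \leq (m-1)\,\mathsf{DTC}$
between the total and dual total correlations of $m$ variables; see
Austin~\cite[Lemmas~4.3 and~4.13]{Aus20}. The closest precedent for our
argument is the worst-case analysis of Lavenant and
Zanella~\cite[Section~3]{LavZan25}. They take the same chain-rule step,
with the same factor $1 - 1/m$, but then compare each coordinate with the
whole remaining vector. We keep the comparison inside the current batch
and average over that batch. Related averaging arguments underlie the
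pinning lemmas used in parallel sampling~\cite{AnaGaoRub24,AnaEtAl25}.
For uniform and Gaussian diffusion, Chen and Wang~\cite{CheWan26} also
use a one-step inequality in place of an exact formula.

The two remaining steps are borrowed as well. The trajectory
decomposition~\eqref{EqnPath} is standard~\cite{LavZan25,Wai26}, and the
comparison of weights~\eqref{EqnWeight} is from~\cite{Wai26}. All of
these ingredients are proved below.

\section{Reveal processes and unmasking growth complexity}

This section recalls the definitions of~\cite{Wai26}. Let $Z$ have law
$\Prob_Z$ on $\mathcal{A}^d$, where $\mathcal{A}$ is a discrete alphabet.

\subsection{Two reveal processes}

Draw labels $U_1, \ldots, U_d$, independently of $Z$, in one of two ways.
In the \emph{Bernoulli model} they are i.i.d.\ uniform on $[0,1]$. In the
\emph{fixed-cardinality model} they are a uniformly random permutation of
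$\frac{1}{d}, \frac{2}{d}, \ldots, 1$. In either model, set
$R_t \defn \{ i \in [d] \mid U_i \leq t \}$. Let $X_t$ be the vector that
agrees with $Z$ on $R_t$ and equals the mask symbol $\star$ elsewhere. We
write $\Prob_t$ for its law, and $\Masked(x)$ for the set of masked
positions of a state $x$.

\subsection{Gains and growth complexities}

For a deterministic set $A \subseteq [d] \setminus \{i\}$, put
$f_i(A) \defn \Info(Z_i; Z_A)$. We take these numbers to be finite, as
they must be for the following definitions to make sense; this is
automatic when $\mathcal{A}$ is finite. The two \emph{unmasking gains}
are
\begin{align}
\label{EqnGains}
\hfun(t) \defn \sum_{i=1}^d \Exs\big[ f_i(R_t \setminus \{i\}) \big]
\qquad \mbox{and} \qquad
\hcard_k \defn \sum_{i=1}^d \Exs\big[ f_i(A_{i,k}) \big].
\end{align}
Here $R_t$ comes from the Bernoulli model, and $A_{i,k}$ is a uniform
$k$-subset of $[d] \setminus \{i\}$, for $0 \leq k \leq d-1$. The $i$th
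term of $\hfun(t)$ can also be written as
$\Info(Z_i; X_t \mid i \in \Masked(X_t))$, because the mask pattern is
independent of $Z$. Each value of $R_t$ has a probability that is
polynomial in $t$, so $\hfun$ is a polynomial. The associated
\emph{growth complexities} are
\begin{align}
\label{EqnUGC}
\Hinfo(p,q) \defn \int_p^q t(1-t)\, \hfun'(t) \, dt
\qquad \mbox{and} \qquad
\Hcard(a,b) \defn \sum_{k=a+1}^{b-1} \frac{k}{d}
\Big( 1 - \frac{k}{d} \Big) \big\{ \hcard_k - \hcard_{k-1} \big\}.
\end{align}

\section{Unmasking samplers and their KL error}

We next describe the two algorithms and state the theorem.

\subsection{Bernoulli and fixed-cardinality samplers}

Fix a grid $0 < t_0 < \cdots < t_N = T < 1$. For $i \in \Masked(x)$, the
\emph{denoiser} $\mu_i(\cdot, x)$ is the conditional law of $Z_i$ given
that $Z$ matches the visible entries of $x$. It may be chosen arbitrarily
when this event has probability zero.

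Each sampler starts from a state $\Xhat^0 \sim \Qprob_{t_0}$. In round
$j = 0, \ldots, N-1$, it selects a batch of masked coordinates. It then
forms $\Xhat^{j+1}$ by drawing each coordinate $i$ of the batch
independently from $\mu_i(\cdot, \Xhat^j)$, leaving the others unchanged.
The batch is selected as follows.
\begin{itemize}
\item The \emph{Bernoulli sampler} includes each masked coordinate
independently with probability
$\beta_j \defn (t_{j+1} - t_j)/(1 - t_j)$.
\item The \emph{fixed-cardinality sampler} uses a grid $t_j = a_j/d$ with
integers $a_j$, and starts with $a_0$ visible coordinates. It selects
$a_{j+1} - a_j$ masked coordinates uniformly at random.
\end{itemize}
Finally, the output $\Zhat \in \mathcal{A}^d$ is drawn from an arbitrary
completion kernel $\mathsf{C}(\cdot \mid \Xhat^N)$. The combined cost of
initialization and completion, computed in the matching reveal model, is
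\begin{align}
\label{EqnBoundary}
\Bdry \defn \KL(\Prob_{t_0} \| \Qprob_{t_0}) +
\Exs\Big[ \KL\big( \mathcal{L}(Z \mid X_T) \,\big\|\,
\mathsf{C}(\cdot \mid X_T) \big) \Big].
\end{align}

\subsection{The unmasking growth bound}

Write $\psi(t) \defn t/(1-t)$ for the reveal odds.

\begin{theorem}[Wainwright~\cite{Wai26}]
\label{ThmMain}
For every grid, initial law and completion kernel as above, the output of
the Bernoulli sampler satisfies
\begin{subequations}
\begin{align}
\label{EqnMainBer}
\KL(\Prob_Z \| \Prob_{\Zhat}) \leq \sum_{j=0}^{N-1}
\left\{ \frac{\psi(t_{j+1})}{\psi(t_j)} - 1 \right\}
\Hinfo(t_j, t_{j+1}) + \Bdry,
\end{align}
and the output of the fixed-cardinality sampler satisfies
\begin{align}
\label{EqnMainCard}
\KL(\Prob_Z \| \Prob_{\Zhat}) \leq \sum_{j=0}^{N-1}
\left\{ \frac{\psi(t_{j+1})}{\psi(t_j + \frac{1}{d})} - 1 \right\}
\Hcard(a_j, a_{j+1}) + \Bdry.
\end{align}
\end{subequations}
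\end{theorem}

\noindent Section~\ref{SecProofs} proves the two claims together.

\paragraph{Estimated denoisers:}
As in~\cite{Wai26}, running either sampler with estimates $\muhat_i$ in
place of $\mu_i$ increases its bound by
\begin{align}
\label{EqnLearned}
\sum_{j=0}^{N-1} \beta_j \, \Exs\Big[ \sum_{i \in \Masked(X_{t_j})}
\KL\big( \mu_i(\cdot, X_{t_j}) \,\big\|\, \muhat_i(\cdot, X_{t_j}) \big)
\Big].
\end{align}
We verify this at the end of Section~\ref{SecMainArg}.

\section{Proofs}
\label{SecProofs}

We reduce the theorem to a one-step bound in Section~\ref{SecMainArg},
and prove that bound in Section~\ref{SecLemma}.

\subsection{Proof of Theorem~\ref{ThmMain}: Main argument}
\label{SecMainArg}

Let $\pi$ denote the mass function of $Z$, as well as its marginals and
conditionals. For deterministic sets $R \subseteq S \subseteq [d]$, the
cost of passing from $R$ to $S$ in a single round is
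\begin{align*}
\gamma(R,S) \defn \Exs\left[ \log
\frac{\pi(Z_{S \setminus R} \mid Z_R)}
{\prod_{i \in S \setminus R} \pi(Z_i \mid Z_R)} \right].
\end{align*}
It is an average of KL divergences, so $\gamma \geq 0$, and it vanishes
when $S = R$.

\begin{lemma}[One-step bound]
\label{LemStep}
In the Bernoulli and fixed-cardinality models, respectively,
\begin{subequations}
\begin{align}
\label{EqnStepBer}
\Exs\big[ \gamma(R_p, R_q) \big] & \leq
(q-p) \big\{ \hfun(q) - \hfun(p) \big\}
&& \mbox{for $0 \leq p < q \leq 1$,} \\
\label{EqnStepCard}
\Exs\big[ \gamma(R_{a/d}, R_{b/d}) \big] & \leq
\frac{b-a-1}{d} \big\{ \hcard_{b-1} - \hcard_a \big\}
&& \mbox{for integers $0 \leq a < b \leq d$.}
\end{align}
\end{subequations}
\end{lemma}

\noindent Since $\gamma \geq 0$, the first bound shows that
$\hfun' \geq 0$. The second, with $(a,b) = (k-1,k+1)$, shows that
$\hcard_k \geq \hcard_{k-1}$.

\paragraph{Summing over rounds:}
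Let $B_j \defn R_{t_{j+1}} \setminus R_{t_j}$. Given
$R_{t_0}, \ldots, R_{t_j}$, the labels outside $R_{t_j}$ are i.i.d.\
uniform on $(t_j,1]$ in the first model, and in uniformly random order in
the second. Hence $B_j$ follows the sampler's batch rule, whose
probabilities we denote by $\kappa_j(B_j \mid R_{t_j})$. Let $P$ and $Q$
be the mass functions of $W \defn (X_{t_0}, \ldots, X_{t_N}, Z)$ and of
$(\Xhat^0, \ldots, \Xhat^N, \Zhat)$. As the labels are independent of
$Z$,
\begin{align*}
P(W) & = \Prob_{t_0}(X_{t_0}) \, \bigg\{ \prod_{j=0}^{N-1}
\kappa_j(B_j \mid R_{t_j}) \, \pi(Z_{B_j} \mid Z_{R_{t_j}}) \bigg\} \,
\pi(Z \mid Z_{R_T}), \\
Q(W) & = \Qprob_{t_0}(X_{t_0}) \, \bigg\{ \prod_{j=0}^{N-1}
\kappa_j(B_j \mid R_{t_j}) \prod_{i \in B_j} \pi(Z_i \mid Z_{R_{t_j}})
\bigg\} \, \mathsf{C}(Z \mid X_T).
\end{align*}
The factors $\kappa_j$ cancel in the ratio, so data processing gives
\begin{align}
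\label{EqnPath}
\KL(\Prob_Z \| \Prob_{\Zhat}) \; \leq \;
\Exs\Big[ \log \frac{P(W)}{Q(W)} \Big] \; = \;
\sum_{j=0}^{N-1} \Exs\big[ \gamma(R_{t_j}, R_{t_{j+1}}) \big] + \Bdry.
\end{align}

\paragraph{Inserting the weights:}
Whenever $0 < p \leq t \leq q < 1$, we have
\begin{align}
\label{EqnWeight}
q - p \; = \; \left\{ \frac{\psi(q)}{\psi(p)} - 1 \right\} p(1-q)
\; \leq \; \left\{ \frac{\psi(q)}{\psi(p)} - 1 \right\} t(1-t).
\end{align}
For the Bernoulli sampler, take $(p,q) = (t_j, t_{j+1})$, multiply by
$\hfun'(t) \geq 0$, and integrate over $[p,q]$. For the fixed-cardinality
sampler, take $(a,b) = (a_j, a_{j+1})$ and
$(p,t,q) = (\frac{a+1}{d}, \frac{k}{d}, \frac{b}{d})$, multiply by
$\hcard_k - \hcard_{k-1} \geq 0$, and sum over $a < k < b$. In each case,
the left side becomes the upper bound in Lemma~\ref{LemStep}, and the
right side becomes the $j$th summand in Theorem~\ref{ThmMain}. Together
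with the decomposition~\eqref{EqnPath}, this proves both claims. \qed

\paragraph{Extension to estimated denoisers:}
Using $\muhat$ in $Q$ adds
$\sum_j \sum_{i \in B_j} \log
\frac{\mu_i(Z_i, X_{t_j})}{\muhat_i(Z_i, X_{t_j})}$
to the logarithm in equation~\eqref{EqnPath}. Given $X_{t_j}$, in either
model, a masked coordinate $i$ belongs to $B_j$ with probability
$\beta_j$, independently of $Z_i \sim \mu_i(\cdot, X_{t_j})$. The added
term therefore has mean~\eqref{EqnLearned}.

\subsection{Proof of Lemma~\ref{LemStep}}
\label{SecLemma}

Fix $R \subseteq S$ such that the batch $B \defn S \setminus R$ has size
$m \geq 1$. For $i \in B$, define the leave-one-out information
\begin{align*}
\delta_i \defn \Info(Z_i; Z_{B \setminus \{i\}} \mid Z_R)
\; = \; f_i(S \setminus \{i\}) - f_i(R) \; \geq \; 0.
\end{align*}
List $B$ as $i_1, \ldots, i_m$, beginning with an index that maximizes
$\delta_i$. Then
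\begin{align}
\label{EqnLOO}
\gamma(R,S) \; \stackrel{(i)}{=} \; \sum_{\ell=2}^m
\Info(Z_{i_\ell}; Z_{i_1}, \ldots, Z_{i_{\ell-1}} \mid Z_R)
\; \stackrel{(ii)}{\leq} \; \sum_{\ell=2}^m \delta_{i_\ell}
\; \stackrel{(iii)}{\leq} \;
\Big( 1 - \frac{1}{m} \Big) \sum_{i \in B} \delta_i.
\end{align}
Here step (i) factors $\pi(Z_B \mid Z_R)$ in the listed order, step (ii)
is data processing, and step (iii) holds because the omitted term
$\delta_{i_1}$ is at least the average.

Now let $(R,S)$ be random. By linearity of expectation,
\begin{align}
\label{EqnAverage}
\Exs\Big[ \sum_{i \in B} \delta_i \Big] = \sum_{i=1}^d \Prob(i \in B) \;
\Exs\big[ f_i(S \setminus \{i\}) - f_i(R) \,\big|\, i \in B \big].
\end{align}

\paragraph{Proof of the claim~\eqref{EqnStepBer}:}
Take $(R,S) = (R_p,R_q)$. The event $\{i \in B\} = \{p < U_i \leq q\}$
has probability $q-p$. It is independent of the sets
$R_p \setminus \{i\}$ and $R_q \setminus \{i\}$, and it forces
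$R = R_p \setminus \{i\}$. By the definition~\eqref{EqnGains}, the
sum~\eqref{EqnAverage} equals $(q-p)\{\hfun(q) - \hfun(p)\}$. The claim
follows because $\gamma(R,S) \leq \sum_{i \in B} \delta_i$, by
inequality~\eqref{EqnLOO} when $B$ is non-empty and trivially otherwise.

\paragraph{Proof of the claim~\eqref{EqnStepCard}:}
Take $(R,S) = (R_{a/d},R_{b/d})$, so that $m = b-a$. The event
$\{i \in B\}$ has probability $m/d$. Given this event, symmetry among the
other coordinates makes $R$ and $S \setminus \{i\}$ uniform subsets of
$[d] \setminus \{i\}$ of sizes $a$ and $b-1$. The sum~\eqref{EqnAverage}
thus equals $\frac{m}{d}\{\hcard_{b-1} - \hcard_a\}$. Multiplying by the
factor $1 - 1/m$ from inequality~\eqref{EqnLOO} gives the claim. \qed

\section{Discussion}

Both halves of Theorem~\ref{ThmMain} come from averaging the single
inequality~\eqref{EqnLOO}. The proof also explains the shift by $1/d$ in
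the fixed-cardinality bound: the first coordinate of a batch is drawn
from its correct law, so only $m-1$ coordinates are charged. In the
Bernoulli case, the mean charge $(q-p)\{\hfun(q) - \hfun(p)\}$ is the KL
unmasking increment $\mathsf{D}(p,q)$ of~\cite[Lemma~1]{Wai26}. The
argument thus leads directly to the quantity that is estimated from
samples in that paper.

Lemma~\ref{LemStep} can also be deduced from the exact formulas
of~\cite{CheEtAl25,LavZan25,SecZan26,Wai26}; our contribution is the
direct route to it. Those formulas carry more information. For instance,
the Bernoulli formula determines the sharp asymptotic constant for
optimal grids in~\cite[Theorem~3]{Wai26}, a separate result that we do
not reprove.

{\small
\begin{thebibliography}{ABC+25}

\bibitem[ABC+25]{AnaEtAl25}
N.~Anari, C.~Baronio, CJ~Chen, A.~Haqi, F.~Koehler, A.~Li, and
T.-D.~Vuong.
Parallel sampling via autospeculation.
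arXiv:2511.07869, 2025.

\bibitem[AGR24]{AnaGaoRub24}
N.~Anari, R.~Gao, and A.~Rubinstein.
Parallel sampling via counting.
arXiv:2408.09442, 2024.

\bibitem[Aus20]{Aus20}
T.~Austin.
Multi-variate correlation and mixtures of product measures.
\emph{Kybernetika}, 56, 2020. arXiv:1809.10272.

\bibitem[CCL25]{CheEtAl25}
S.~Chen, K.~Cong, and J.~Li.
Optimal inference schedules for masked diffusion models.
arXiv:2511.04647, 2025.

\bibitem[CW26]{CheWan26}
S.~Chen and L.~Wang.
Parallelism, critical windows, and separations among diffusion language
models.
arXiv:2609.20539, 2026.

\bibitem[LC25]{LiCai25}
G.~Li and C.~Cai.
Breaking AR's sampling bottleneck: Provable acceleration via diffusion
language models.
In \emph{Advances in Neural Information Processing Systems}, volume~38,
2025.

\bibitem[LZ25]{LavZan25}
H.~Lavenant and G.~Zanella.
Error bounds and optimal schedules for masked diffusions with factorized
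approximations.
arXiv:2510.25544, 2025.

\bibitem[SZ26]{SecZan26}
C.~Secchi and G.~Zanella.
Schedule optimization for tau-leaping in masked discrete diffusion.
arXiv:2609.21960, 2026.

\bibitem[Wai26]{Wai26}
M.~J. Wainwright.
The data geometry of masking diffusion: Certified-optimal schedules via
unmasking growth complexity.
arXiv:2608.13520, 2026.

\end{thebibliography}
}

\end{document}
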